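\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Id{\mathbb{I}}
\def\KL{D_{\mathrm{KL}}}
\def\TV{d_{\mathrm{TV}}}
\def\mT{\mathcal{T}}
\def\mM{\mathcal{M}}
\def\mS{\mathcal{S}}
\def\mD{\mathcal{D}}
\def\mE{\mathcal{E}}
\def\calB{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Optimal Synthetic Data Generation with Transformers: A Likelihood-Based Approach for Arbitrary Embeddings and Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy of synthetic oversampling depends on the generator behind it. Nakada, Xu, Li and Zhang constructed a transformer that generates tabular records from $n$ in-context seed samples. Their guarantee requires Gaussian token embeddings, a temperature at which tokens are nearly uniform, and margins between the candidate mechanisms. In this article, we remove these three conditions and determine the optimal accuracy. First, for any embeddings and temperature, we construct a transformer whose Kullback--Leibler risk has the best possible exponent, the Chernoff information. It also attains the minimax rate $B\log K/n$ for $K$ candidates with logit range $B\ge2$. Next, we show that one transformer, with a constant number of heads and weights that do not depend on the embeddings, comes arbitrarily close to this exponent after generating a number of warm-up tokens linear in $n$. A linear warm-up is necessary in general. Finally, for Gaussian embeddings we dispense with the warm-up and find the order of the exponent of the risk averaged over the embeddings. That exponent saturates, so the earlier exponential bound has to be stated conditionally on the embeddings. In that form we improve its dependence on the margin from quadratic to linear.
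\end{abstract}

\section{Introduction}
\label{sec:intro}

When some groups in a dataset are rare, a standard remedy is to add artificial records for them. Classical methods interpolate between observed records \citep{chawla}, while recent ones write the records as text and ask a language model for more \citep{borisov}. The resulting classifier inherits a bias from any discrepancy between the synthetic and real distributions. It is therefore important to know how small a transformer can make this discrepancy from a given amount of seed data.

\citet{nakada} posed this question in a softmax model with $d$ tokens, embedding dimension $r$, temperature $\eta$, and finitely many candidate mechanisms. Their Theorem~3, which supplies the generator for their theory of oversampling, states a Kullback--Leibler (KL) risk of
\begin{equation}\label{eq:old}
\exp\{-\Omega(n\delta^2/(\eta^2r))\},
\end{equation}
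where $\delta$ is an inner-product margin between candidates. It assumes independent Gaussian embeddings, $r=o(\log d)$, and $\eta\ge r^{-1/2}\log d$. At such temperatures the logits have standard deviation of order at most $1/\log d$, so all labels are almost equally likely and depend little on the covariates. The theorem gives no guarantee without a margin and has no accompanying lower bound. Its token dimension grows linearly with the number of candidates, which the authors list as a limitation.

Later work has followed two directions. One studies the downstream effect of a given generator \citep{xia,ma}. The other studies in-context inference in different models. \citet{wakayama} proved exponentially fast task identification for the Bayes predictor in regression. \citet{kang} constructed transformers that approximate Gaussian process predictive distributions, and \citet{adibi} showed that transformers can simulate diffusion samplers. Closest in aim, \citet{fu} obtained minimax total variation rates for diffusion transformers over H\"older families of densities bounded away from zero. These results do not concern generation through a softmax over token embeddings, where each likelihood involves a sum over a vocabulary that the prompt does not reveal. We know of no improvement on the theorem of \citet{nakada} in that setting.

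In this article, we keep their data model and architecture and make three contributions. First, we allow all embeddings and temperatures and assume no margin. We construct a transformer that attains both the exact optimal error exponent and the minimax rate, and we prove the matching lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Second, we show that the weights need not depend on the embeddings. A transformer can estimate the missing normalizing constants from tokens that it generates and then discards. This construction has a constant number of heads and token dimension $O(r)$, and the length of its warm-up has the optimal order in $n$. Third, for Gaussian embeddings we need neither a warm-up nor knowledge of the embeddings (Theorem~\ref{thm:gauss}). The admissible temperature drops by a factor of order $(\log d)^{3/2}$, and for typical embeddings $\delta^2$ in \eqref{eq:old} becomes $\delta$. We also show that no generator satisfies \eqref{eq:old} for large $n$ after averaging over the embeddings, and we find the correct order of the averaged exponent (Theorem~\ref{thm:avg}).

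Several ingredients are borrowed. The role of the Chernoff information in testing is due to \citet{chernoff}, and the Hellinger analysis of approximate likelihood maximizers is standard; see \citet{wong} and \citet[Lemma~3]{compton}. Our warm-up is a form of path sampling \citep{gelman}, analyzed through the telescoping identity behind annealed importance sampling \citep{neal}. Concentration of normalizing constants for random embeddings goes back to \citet{arora}. The layers that select a candidate come from \citet{bai}, and our way of multiplying inside attention is adapted from \citet{nakada}.

We write $[n]=\{1,\dots,n\}$, $\sigma(y)=\max(y,0)$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a subscript marks dependence on a parameter. For laws $P,P'$ on a finite set, $\TV(P,P')$ is the total variation distance, $\rho(P,P')=\sum\sqrt{PP'}$ is the Hellinger affinity, and
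\[
\mathrm{Ch}(P,P')=-\min_{0\le\lambda\le1}\log\sum P^{1-\lambda}(P')^{\lambda}
\]
is the Chernoff information.

Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:general} treats arbitrary embeddings, Section~\ref{sec:gauss} treats Gaussian embeddings, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{In-Context Synthetic Data Generation}
\label{sec:setup}

We recall the model and architecture of \citet{nakada}, and then describe the procedure that our transformers carry out.

\subsection{Problem setup}

A \emph{codebook} $U=(u_1,\dots,u_d)$ assigns an embedding in $\R^r$ to each token. The embeddings need not be distinct. For a temperature $\eta>0$ and $v\in\R^r$, let
\[
A(v)=\log\Big\{\frac1d\sum_{x\in[d]}e^{\ip{v}{u_x}/\eta}\Big\},\qquad
p_v(x)=\frac1d\,e^{\ip{v}{u_x}/\eta-A(v)}.
\]
We are given finite lists of subjects $z^{(t)}\in\R^r$, $t\in\mT$, and label functions $f^{(m)}:\R^r\to\R^r$, $m\in\mM$. The seed data $\mD_n=(X_i,Y_i)_{i\in[n]}$ are i.i.d.\ from
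\begin{equation}\label{eq:model}
P_{t,m}(x,y)=p_{z^{(t)}}(x)\,p_{f^{(m)}(u_x)}(y),
\end{equation}
with $(t,m)$ unknown. We number the two lists consecutively, so that $[K]$ is the disjoint union of $\mT$ and $\mM$. Candidate $k$ is the function $F_k$, where $F_t\equiv z^{(t)}$ and $F_m=f^{(m)}$.

Two quantities govern the problem. They are the logit range and the smallest Chernoff information:
\[
B=\max_{k,x,y,y'}\frac{\ip{F_k(u_x)}{u_y-u_{y'}}}{\eta},\qquad
I=\min_{P_{t,m}\ne P_{t',m'}}\mathrm{Ch}(P_{t,m},P_{t',m'}).
\]
We exclude the trivial case in which all the laws coincide, so $0<I<\infty$.

\subsection{Transformers and their risk}

The prompt is $X_1,Y_1,\dots,X_n,Y_n$. A token $x$ at position $s$ enters as
\[
h_s=(u_x,\,0,\,\lceil s/2\rceil,\,s\bmod2,\,2n,\,1)\in\R^D.
\]
A layer applies attention, with heads indexed by $j$, and then a feedforward map:
\[
h_s\leftarrow h_s+\sum_j\sum_{s'}\sigma(\ip{\mathsf Q_jh_s}{\mathsf K_jh_{s'}})\mathsf V_jh_{s'},
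\qquad h_s\leftarrow h_s+W_2\sigma(W_1h_s).
\]
The next token is drawn from $p_v$, where $v$ consists of the first $r$ output coordinates at the last position. Thus the decoding temperature is $\eta$, as in the proof of \citet{nakada}.

More generally, a \emph{generator} is any rule that draws each token from $p_v$, with $v$ a measurable function of $n$ and the preceding embeddings. It is \emph{codebook-free} if this function does not depend on $U$. A generator with \emph{warm-up} $w$ discards its first $w$ tokens, which remain in the context. The later tokens form the synthetic pairs $(\tilde X_1,\tilde Y_1),(\tilde X_2,\tilde Y_2),\dots$. Let $Q_s$ be the law of the $s$th pair given all earlier tokens, and define
\[
\mE(U)=\max_{t,m}\ \sup_{s\ge1}\ \E_{t,m}\KL(P_{t,m}\|Q_s).
\]
For a random codebook, $\bar\mE$ denotes the same expression with the expectation also taken over $U$. \citet{nakada} consider $w=0$, average over $U$, and condition the synthetic law on the seed alone. By convexity, our upper bounds apply to that law as well. Our lower bounds are proved at $s=1$, where the two laws agree when $w=0$.

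\subsection{A general algorithm}

\begin{algorithm}[t]
\small
\caption{Likelihood-based synthetic data generation}
\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} seed data $\mD_n$ and candidates $F_1,\dots,F_K$.
\State For $i\in[n]$ and $k\in[K]$, form an approximation $\hat A_{ik}$ of $A(F_k(u_{X_i}))$.
\State With $O_{ik}=X_i$ for $k\in\mT$ and $O_{ik}=Y_i$ for $k\in\mM$, compute the scores
\Statex \qquad $L_k=\sum_{i\in[n]}\{\ip{F_k(u_{X_i})}{u_{O_{ik}}}/\eta-\hat A_{ik}\}$.
\State For $\mS\in\{\mT,\mM\}$, choose probability weights $(\alpha_k)_{k\in\mS}$ supported on $\{k:L_k\ge\max_{k'\in\mS}L_{k'}-1\}$.
\State Set $\hat z=\sum_{t\in\mT}\alpha_tz^{(t)}$ and $\hat f=\sum_{m\in\mM}\alpha_mf^{(m)}$.
\Statex \textbf{Output:} independent pairs from $Q(x,y)=p_{\hat z}(x)\,p_{\hat f(u_x)}(y)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} ranks the candidates by an approximate log-likelihood. The scores of \citet{nakada} correspond to $\hat A_{ik}=0$. Writing $v=F_k(u_{X_i})$ and $\beta=1/(\eta\sqrt r)$, we use an exact, a sampled, and a Gaussian normalizer:
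\[
\text{(E)}\ \ \hat A_{ik}=A(v),\qquad
\text{(S)}\ \ \hat A_{ik}=\frac1{J\eta}\sum_{j\in[J]}\ip{v}{u_{Z_{ikj}}},\qquad
\text{(G)}\ \ \hat A_{ik}=\frac{\beta^2\|v\|^2}{2}.
\]
In (S), the tokens $Z_{ikj}\sim p_{jv/J}$ are independent given the seed. This choice discretizes the identity $A(v)=\int_0^1\E_{Z\sim p_{hv}}\ip{v}{u_Z}\,\eta^{-1}dh$. A transformer obtains $Z_{ikj}$ by outputting $jv/J$ and reading the next token, so it needs no other access to the codebook.

\section{Theory for Arbitrary Embeddings}
\label{sec:general}

In this section the codebook is deterministic. We give upper bounds, show that they are optimal, and derive their consequences for oversampling.

\subsection{Regularity condition}

\begin{assumption}\label{asm:net}
The candidates are known. Each $f^{(m)}$ is a composition of $L_0$ maps of the form $v\mapsto v+W_2\sigma(W_1v+b)$, each with at most $r_0$ hidden units.
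\end{assumption}

This is Assumption~5 of \citet{nakada}, with biases allowed and the norm constraints dropped. We do not use their separation condition, Assumption~6, and we impose no relation among $n,d,r,\eta$ and $K$.

\subsection{Theory for the quality of generated data}

All our transformers satisfy a guarantee of the following form.

\begin{definition}\label{def:slack}
A generator has \emph{slack} $\xi\ge0$ on $U$ if two properties hold for every $n\ge1$. First,
\begin{equation}\label{eq:main}
\mE(U)\le\min\Big\{2eBK\,e^{-n(I-\xi)},\ \ 8(1+B)\Big(\frac{2+\log K}{n}+\xi\Big)\Big\}.
\end{equation}
Second, for every $(t,m)$, with probability at least $1-eKe^{-n(I-\xi)}$ over the seed and warm-up, the synthetic pairs are conditionally i.i.d.\ with law exactly $P_{t,m}$.
\end{definition}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm:net} hold.
\begin{enumerate}
\item[(i)] For every $U$ and $\eta>0$, there is a transformer with no warm-up and slack $0$ on $U$. It has $L_0+O(1)$ layers, $O(K)$ heads and token dimension $O(rK)$.
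\item[(ii)] For every $R,\eta_0>0$ and even $J\ge2$, there is a codebook-free transformer with $L_0+O(1)$ layers, $O(1)$ heads, token dimension $O(r)$ and feedforward width $O(K(r+r_0))$ that has the following property. With warm-up $nKJ$, it has slack $B/J$ for every $d$, every $U$ with $\max_x\|u_x\|\le R$, and every $\eta\ge\eta_0$.
\end{enumerate}
In both cases the weights do not depend on $n$.
\end{theorem}

The first bound in \eqref{eq:main} is exponential for every codebook once $\xi<I$. The second remains useful when candidates are arbitrarily close. The same weights achieve both. In part (ii), taking $J\ge B/(\epsilon I)$ gives an exponent of at least $(1-\epsilon)I$ with a warm-up linear in $n$. Taking $J\ge nB$ recovers both bounds of part (i) up to constant factors. In neither case does the warm-up depend on the vocabulary size, except through $B$ and $I$.

The true mechanism need not belong to the lists.

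\begin{corollary}\label{cor:net}
Let the seed law $P$ have the form \eqref{eq:model} with arbitrary $z$ and $f$. Suppose some $(t,m)$ satisfies $|\ip{z-z^{(t)}}{u_y}|\le\eta/n$ and $|\ip{f(u_x)-f^{(m)}(u_x)}{u_y}|\le\eta/n$ for all $x,y$. Then each transformer in Theorem~\ref{thm:upper}, with its slack $\xi$, satisfies
\[
\sup_s\E\KL(P\|Q_s)\le C(1+B)\{(\log K)/n+\xi\}.
\]
\end{corollary}

Infinite families are therefore covered by taking the lists to be nets, in which case $\log K$ is a metric entropy.

\subsection{Theory for optimality}

\begin{theorem}\label{thm:lower}
The following lower bounds hold.
\begin{enumerate}
\item[(i)] For any fixed candidates, $U$ and $\eta$, every sequence of generators, with any warm-up, satisfies $\liminf_{n\to\infty}n^{-1}\log\mE(U)\ge-I$.
\item[(ii)] For every $B\ge2$ and $1\le r\le n$, there is a model with $K=2^r+1$ candidates and logit range $B$ in which every generator has $\mE(U)\ge cB(\log K)/n$.
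\item[(iii)] There are four candidates, a temperature, and two codebooks $U,U'$ with $d=3$ and $r=1$ such that, for every $n$, every codebook-free generator with warm-up $w$ has $\max\{\mE(U),\mE(U')\}\ge4^{-w}/40$.
\end{enumerate}
\end{theorem}

By part (i), $I$ is the exact optimal exponent on every instance. By part (ii), the second bound in \eqref{eq:main} is minimax jointly in $B$, $K$ and $n$. Unrestricted density estimators attain order $(\log K)/n$ by mixing candidates \citep{yb99}, so the factor $B$ is the cost of sampling through a softmax layer. By part (iii), a codebook-free generator with no warm-up cannot be consistent for all codebooks, and an exponentially small risk requires $w=\Omega(n)$. Hence the codebook dependence in Theorem~\ref{thm:upper}(i) and the warm-up in Theorem~\ref{thm:upper}(ii) cannot be removed together.

\subsection{Consequences for oversampling and augmentation}

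Partition $[d]^2$ into groups $g$. These are the label classes in imbalanced classification, and the combinations of label and spurious feature under spurious correlation. Write $P=P_{t,m}$, and assign each synthetic pair to the group in which it falls. For a loss $\ell(\theta;x,y)$, the excess risk bounds in Theorems~1 and~2 of \citet{nakada} involve the first two derivatives of the bias
\[
\calB^{(g)}(\theta)=\E_{Q(\cdot\mid g)}\ell(\theta;X,Y)-\E_{P(\cdot\mid g)}\ell(\theta;X,Y).
\]

\begin{corollary}\label{cor:bias}
Let Algorithm~\ref{alg} have slack $\xi$ on $U$. With probability at least $1-eKe^{-n(I-\xi)}$, every $\calB^{(g)}$ vanishes identically. Moreover, if $\|\nabla_\theta^j\ell\|\le G$ everywhere for some $j\in\{0,1,2\}$, then
\[
\sum_gP(g)\,\E\sup_\theta\|\nabla^j\calB^{(g)}(\theta)\|^2\le2G^2\mE(U).
\]
\end{corollary}

\section{Theory for Gaussian Embeddings}
\label{sec:gauss}

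We now work under the same constraints as \citet{nakada}: the transformer is codebook-free and has no warm-up. Theorem~\ref{thm:lower}(iii) shows that some condition on the codebook is then needed.

\begin{assumption}\label{asm:gauss}
The embeddings are i.i.d.\ $N(0,I_r/r)$, with $r\le\sqrt d$. For some $R>0$, every candidate satisfies $\|F_k(u)\|\le1$ whenever $\|u\|\le R$.
\end{assumption}

Their setting has $R=\log d$. The logits of a unit subject have standard deviation $\beta=1/(\eta\sqrt r)$.

\subsection{Theory for a typical codebook}

Let $\Delta^2$ be the smallest of the numbers
\[
\|z^{(t)}-z^{(t')}\|^2\quad(t\ne t'),\qquad
\sum_xp_{z^{(t)}}(x)\|f^{(m)}(u_x)-f^{(m')}(u_x)\|^2\quad(t\in\mT,\ m\ne m').
\]

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{asm:net} and~\ref{asm:gauss} hold. There are absolute constants $d_0,C_1$ and a transformer with no warm-up, of the size given in Theorem~\ref{thm:upper}(i) and with weights depending only on the candidates, $\eta$ and $R$, for which the following holds. Let $d\ge d_0$, let $\gamma$ satisfy
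\begin{equation}\label{eq:gamma}
\log d\le\gamma\le d^{1/3},\qquad 1+\sqrt{2\gamma/r}\le\min\{R,(\eta\log d)/8\},
\end{equation}
and put $\varepsilon=C_1\beta e^{\beta^2/2}\sqrt{\gamma/d}$. With probability at least $1-3d^2K^2e^{-\gamma}$ over $U$, the transformer has slack $2\varepsilon$ on $U$, and
\[
B\le\frac{\log d}{4},\qquad I\ge\frac{\beta^2\Delta^2}{8+4\beta^2}-2\varepsilon.
\]
\end{theorem}

By Theorem~\ref{thm:lower}(i), the exponent is within $2\varepsilon$ of the best one available to a generator that knows $U$. When $K$ is polynomial in $d$ and $r\le\log d$, we may take $\gamma$ of order $\log d$. Then \eqref{eq:gamma} admits $\beta$ up to a constant multiple of $\sqrt{\log d}$, with $\varepsilon\le d^{-0.49}$ for large $d$. The earlier theorem requires $\beta\le1/\log d$. Our range comes within a constant factor of $\sqrt{2\log d}$, beyond which the softmax concentrates on a few tokens \citep{derrida}.

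For a direct comparison, take the hypotheses of Theorem~3 of \citet{nakada}. They include unit subjects, $K\le d^{O(1)}$, and $C_0\eta r\log d/\sqrt d<\delta$ for a large constant $C_0$. They also include, with probability $1-e^{-\Omega(\log^2d)}$, the margins
\[
1-\ip{z^{(t)}}{z^{(t')}}\ge\delta,\qquad
\sum_xp_{z^{(t)}}(x)\ip{f^{(m)}(u_x)-f^{(m')}(u_x)}{f^{(m)}(u_x)}\ge\delta
\]
for $t\ne t'$ and $m\ne m'$. Adding each inequality to its counterpart with the indices exchanged gives $\Delta^2\ge2\delta$. For large $d$, the choice $\gamma=(\log^2d)/8$ satisfies \eqref{eq:gamma} and gives $\varepsilon\le C\beta^2\delta/(C_0\sqrt r)$. Therefore, with probability $1-e^{-\Omega(\log^2d)}$ over $U$,
\begin{equation}\label{eq:new}
\mE(U)\le2K(\log d)\exp\Big\{-\frac{n\delta}{5\eta^2r}\Big\}\qquad\text{for all }n\ge1.
\end{equation}
The exponent is linear in $\delta$, whereas that of \eqref{eq:old} is quadratic. One difference is that our weights involve $\eta$, which their generator uses only as its decoding temperature.

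\subsection{Theory for the risk averaged over codebooks}

The bound \eqref{eq:new} is conditional on $U$, while \eqref{eq:old} was stated on average over $U$. The next theorem shows that conditioning is unavoidable.

\begin{theorem}\label{thm:avg}
Let the embeddings be i.i.d.\ $N(0,I_r/r)$ and let $\beta\le1$. Let the subjects be unit vectors with $\max_{t\ne t'}\ip{z^{(t)}}{z^{(t')}}=1-\delta$, where $0<\delta\le1$.
\begin{enumerate}
\item[(i)] For $n\ge1$ and $d\ge55$, every generator, including one that depends on $U$, satisfies
\[
\bar\mE\ge\frac{c\beta^2\delta}{n^2d^2}\exp\{-\beta^{-2}\log^2(140nd)\}.
\]
\item[(ii)] Fix $a\ge1$. Suppose also that Assumption~\ref{asm:net} holds and that
\[
r\le\sqrt d,\qquad\eta\ge16/\log d,\qquad\min(\beta,\delta)\ge d^{-1/8},\qquad\max(n,K)\le d^a.
\]
Suppose that $\|f^{(m)}\|\le1$ everywhere, and that $\E\|f^{(m)}(u)-f^{(m')}(u)\|^2\ge\delta$ for $u\sim N(z^{(t)}/(\eta r),I_r/r)$, all $t$, and all $m\ne m'$. If $d\ge C_a$ and $n\beta^2\delta\ge C_a\log d$, then
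\[
c\,\Gamma\le-\log\inf\bar\mE\le C_a\Gamma,\qquad
\Gamma=\min\Big\{\frac{n\delta}{\eta^2r},\ \eta^2r\log^2d\Big\},
\]
where the infimum is over all generators. The transformer of Theorem~\ref{thm:gauss} with $R=(\eta\log d)/8$ has $\bar\mE\le e^{-c\Gamma}$.
\end{enumerate}
\end{theorem}

The second term of $\Gamma$ comes from rare codebooks in which one token has a very large logit under two subjects. The seed covariates then usually consist of that token alone.

Part (i) contradicts \eqref{eq:old} at the decoding temperature $\eta$, which is the one fixed in the detailed statement and proof in the appendix of \citet{nakada}. For fixed $d$, the averaged risk cannot decay faster than $\exp\{-O(\log^2n)\}$. The same problem occurs when $d$ grows. Take $n=d$, $\eta=r^{-1/2}\log d$, and margins at least a fixed negative power of $\log d$. Then \eqref{eq:old} asserts a risk of $\exp\{-d/(\log d)^{O(1)}\}$, while part (i) gives at least $\exp\{-O(\log^4d)\}$. Their argument works on an event for $U$ whose failure probability does not decrease with $n$, and \eqref{eq:new} is a corrected and strengthened form of their conclusion.

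\section{Discussion}
\label{sec:discussion}

We have determined how accurately a transformer can generate data in the model of \citet{nakada}. The optimal exponent is the Chernoff information, and the worst-case rate is $B\log K/n$. Our constructions obtain the normalizing constants from the weights, from generated tokens, or from the Gaussian law of the embeddings.

Some limitations remain. As in the earlier work, the results concern the existence of weights in exact arithmetic and say nothing about training. The feedforward width grows with $K$, so the nets in Corollary~\ref{cor:net} can lead to large networks. Theorem~\ref{thm:upper}(ii) pays for its small token dimension with a longer context.

Two questions are left open. Our warm-up is optimal in $n$ but linear in $K$, and adaptive sampling might shorten it at the cost of depth. We also do not know whether Theorem~\ref{thm:gauss} extends to every $\beta<\sqrt{2\log d}$.

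\appendix
\bigskip

\noindent
Appendix~\ref{app:tf} builds the transformers. Appendix~\ref{app:general} proves the results of Section~\ref{sec:general}, and Appendix~\ref{app:gauss} those of Section~\ref{sec:gauss}.

\section{Theory about transformers}
\label{app:tf}

\subsection{Auxiliary lemmas}

A \emph{register} is a block of token coordinates. Results are written to unused registers, which start at zero. The numbers $1$, $n$ and $s=2\lceil s/2\rceil-(s\bmod2)$ are linear in the positional encoding. Hence any affine function of $s$, $n$ and the registers can serve as an input to a layer.

\begin{lemma}\label{lem:ops}
One layer can add any of the following to a register at every position $s$.
\begin{enumerate}
\item[(a)] A ReLU network with one hidden layer, applied to the registers at $s$. This includes affine maps, and the indicators $\Id\{a_s\ge0\}$ and $\Id\{a_s=0\}$ of an integer register.
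\item[(b)] The sum $\sum_{s'}\sigma(a_s-b_{s'})v_{s'}$ for scalar registers $a,b$. For integer registers, also $\sum_{s'}\Id\{b_{s'}\le a_s\}v_{s'}$ and $\sum_{s'}\Id\{b_{s'}=a_s\}v_{s'}$. Each takes at most three heads.
\item[(c)] The product $\ip{a_s}{b_s}v_s$, provided $|\ip{a_s}{b_{s'}}|\le\Lambda$ for all $s,s'$ and a known $\Lambda>0$. This takes four heads and needs no bound on $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definition of a layer, from $y=\sigma(y)-\sigma(-y)$, and from the identities
\[
\Id\{y\ge0\}=\sigma(y+1)-\sigma(y),\qquad\Id\{y=0\}=\sigma(y+1)-2\sigma(y)+\sigma(y-1)
\]
for integers $y$. For (c), let
\[
\chi(y)=-\sigma(y+2\Lambda)+2\sigma(y+\Lambda)-2\sigma(y-\Lambda)+\sigma(y-2\Lambda).
\]
Then $\chi(y)=y$ for $|y|\le\Lambda$ and $\chi(y)=0$ for $|y|\ge2\Lambda$. Four heads compute $\sum_{s'}\chi(\ip{a_s}{b_{s'}}+3\Lambda(s-s'))v_{s'}$, and only the term $s'=s$ survives.
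\end{proof}

Part (b) lets a position copy a register from any position whose index it has computed, with result zero if that position does not exist. Part (c) lets it multiply any register by an indicator. The next lemma is the selection rule of \citet{bai}.

\begin{lemma}\label{lem:select}
Given real scores $(L_k)_{k\in\mS}$, define, with all sums over $\mS$,
\[
b_k=\sigma\Big(1-\sum_{k'}\sigma(L_{k'}-L_k)\Big),\qquad
\alpha_k=\sigma\Big(1-\sum_{k'<k}b_{k'}\Big)-\sigma\Big(1-\sum_{k'\le k}b_{k'}\Big).
\]
Then $(\alpha_k)$ satisfies line~3 of Algorithm~\ref{alg}.
\end{lemma}

\begin{proof}
The weights are nonnegative. A maximizer of $L_k$ has $b_k=1$, so their sum telescopes to one. If $\alpha_k>0$, then $b_k>0$, and so $L_k>\max_{k'}L_{k'}-1$.
\end{proof}

\subsection{Construction of transformer layers}

\begin{proposition}\label{prop:tf}
Let Assumption~\ref{asm:net} hold and let $\max_x\|u_x\|\le R$. For each of (E), (S) and (G), a transformer carries out Algorithm~\ref{alg} exactly for every $n$. For (E) and (G), it has no warm-up and the size in Theorem~\ref{thm:upper}(i). For (S), it has the warm-up and size in Theorem~\ref{thm:upper}(ii), and the same weights serve all $\eta\ge\eta_0$. Only the weights for (E) depend on $U$.
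\end{proposition}

\begin{proof}
The candidates are continuous, so their values and intermediate activations are bounded on the ball of radius $R$. In every use of Lemma~\ref{lem:ops}(c), the factors $a,b$ are built from such values, embeddings, or scalars in $[0,K]$. Thus $\Lambda$ can be chosen independently of $n$ and $U$.

\paragraph{Normalizers (E) and (G).}
Each position copies its embedding $u$ into $K$ registers and evaluates $F_1(u),\dots,F_K(u)$ in place in $L_0$ layers. It also copies the embedding of the next position.

It then computes the $K$ normalizers. For (G), this uses Lemma~\ref{lem:ops}(c). For (E), choose a linear functional that separates the distinct embeddings. Piecewise linear interpolation along this functional represents $u_x\mapsto(A(F_k(u_x)))_k$ exactly with one hidden layer.

With $K$ more products, position $2i-1$ holds the $i$th summand of every $L_k$. Summing over odd $s'\le2n$ by Lemma~\ref{lem:ops}(b) places all scores at every position. A constant number of feedforward layers gives the weights of Lemma~\ref{lem:select}, and $K$ products give $\hat z$ and $\hat f(u)$. Finally, we overwrite the first $r$ coordinates by $\hat z$ at even positions and by $\hat f(u)$ at odd positions. The scores involve only the seed, so the generated pairs are conditionally i.i.d.\ from $Q$.

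\paragraph{Normalizer (S).}
Here different positions handle different candidates. There are five steps.

\emph{Step 1: addresses.} Put $q=\sigma(s-2n)$. For $h\in\{J,KJ\}$, Lemma~\ref{lem:ops}(b) computes $\lfloor q/h\rfloor=\sum_{s'}\Id\{hs'\le q\}$. It also computes the current length $N=\sum_{s'}1$. Position $s$ thus obtains
\[
i=\lfloor q/(KJ)\rfloor+1,\qquad
k=\lfloor q/J\rfloor-K\lfloor q/(KJ)\rfloor+1,\qquad
j=q-J\lfloor q/J\rfloor+1.
\]
Call $s$ \emph{active} if $0\le s-2n<nKJ$. The active positions correspond bijectively to $(i,k,j)\in[n]\times[K]\times[J]$. Call an active position a \emph{leader} if $i=j=1$. There is one leader for each $k$, in increasing order. Both indicators are available from Lemma~\ref{lem:ops}(a).

\emph{Step 2: evaluation.} Each position copies the embeddings at $2i-1$, $2i$, $s+1$ and $N$, and computes $k^2$. Write $u_{\rm last}$ for the embedding at $N$. A constant function has the form in Assumption~\ref{asm:net} with $2r+1$ hidden units, so all $K$ candidates are residual networks of depth $L_0$.

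In each of $L_0$ feedforward layers, include the hidden units of all $K$ networks, acting on one shared register. Add $-\Lambda'(k-k')^2$ to the preactivation of every unit of network $k'$, where $\Lambda'$ bounds all the unmodified preactivations. The added term is linear in $(k^2,k,1)$, and it switches off every network except the $k$th. Doing this on two registers gives $F_k(u_{X_i})$ and $F_k(u_{\rm last})$ at each active position.

\emph{Step 3: scores.} Let $Z_{ikj}$ be the token following the active position $(i,k,j)$. Once the warm-up is complete, that position computes
\[
\ip{F_k(u_{X_i})}{u_{O_{ik}}-u_{Z_{ikj}}}/(J\eta_0).
\]
Give active positions the key $k$ and all others the key $0$. Summing these numbers over the positions with key $k$ places $(\eta/\eta_0)L_k$ at leader $k$.

\emph{Step 4: selection.} For each $\mS\in\{\mT,\mM\}$, apply Lemma~\ref{lem:select} to the scaled scores. The sum inside $b_k$ takes one head, whose value is the indicator of being a leader with index in $\mS$. Set $b=0$ at all other positions. The two partial sums are then sums over earlier positions, and the resulting weight is zero outside those leaders. Since $\eta/\eta_0\ge1$, the weights satisfy line~3 of Algorithm~\ref{alg}. Multiplying by $F_k(u_{\rm last})$ and summing over positions gives $\hat z$ and $\hat f(u_{\rm last})$ everywhere.

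\emph{Step 5: output.} An active position outputs $(j/J)F_k(u_{X_i})$. Any other position outputs $\hat z$ if it is even and $\hat f(u_{\rm last})$ if it is odd.

During the warm-up the last position is active, and its output depends only on the seed. Hence the $Z_{ikj}$ are conditionally independent with the laws required in (S). Afterwards the scores no longer change. As $nKJ$ is even, the later tokens form conditionally i.i.d.\ pairs from $Q$. We have used a constant number of registers of size at most $r$, a constant number of heads, and $L_0+O(1)$ layers of width $O(K(r+r_0))$.
\end{proof}

\section{Theory about arbitrary embeddings}
\label{app:general}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:risk}
Let $e_{ik}=\hat A_{ik}-A(F_k(u_{X_i}))$. Suppose that, for all $n$, $k\ne k'$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:mgf}
\E\Big[\exp\Big\{\lambda\sum_i(e_{ik'}-e_{ik})\Big\}\,\Big|\,\mD_n\Big]\le e^{n\xi}.
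\end{equation}
Then Algorithm~\ref{alg} has slack $\xi$ on $U$.
\end{lemma}

\begin{proof}
Fix $P=P_{t,m}$. For $k\in\mT$, put $P^k=P_{k,m}$ and $k^*=t$. For $k\in\mM$, put $P^k=P_{t,k}$ and $k^*=m$. Let $\kappa_k=\KL(P\|P^k)$. A softmax with logit range at most $B$ has all probabilities in $[e^{-B}/d,e^B/d]$. Since $P$ and $P^k$ differ in one factor, $P/P^k\le e^{2B}$ and $\kappa_k\le2B$.

The function $A$ is convex, and hence so is $v\mapsto\KL(p\|p_v)$ for any law $p$. The chain rule gives
\begin{equation}\label{eq:convex}
\KL(P\|Q)\le\sum_{k\in[K]}\alpha_k\kappa_k.
\end{equation}
If $\alpha_k>0$, then
\[
-1\le L_k-L_{k^*}=\sum_i\log\frac{P^k}{P}(X_i,Y_i)+\sum_i(e_{ik^*}-e_{ik}).
\]
For $k\ne k^*$, Markov's inequality and \eqref{eq:mgf} therefore give
\begin{equation}\label{eq:markov}
\P(\alpha_k>0)\le e^{1+n\xi}\Big\{\sum P^{1-\lambda}(P^k)^\lambda\Big\}^n,\qquad0\le\lambda\le1.
\end{equation}
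When $\kappa_k>0$, the best $\lambda$ makes this at most $e^{1-n(I-\xi)}$. Together with \eqref{eq:convex}, this proves the first bound in \eqref{eq:main}. It also shows that $Q=P$ outside an event of probability at most $eKe^{-n(I-\xi)}$.

For the second bound, we use the inequality
\[
\KL(P\|P')\le(2+\log V)\sum(\sqrt P-\sqrt{P'})^2\qquad\text{when }P/P'\le V
\]
of \citet{yb98}. It gives $\rho(P,P^k)\le\exp\{-\kappa_k/(4+4B)\}$. Let $\kappa=\max\{\kappa_k:\alpha_k>0\}$. By \eqref{eq:markov} with $\lambda=1/2$,
\[
\P(\kappa>y)\le\min\big[1,\ K\exp\{1+n\xi-ny/(4+4B)\}\big],\qquad y\ge0.
\]
Integrating yields $\E\kappa\le4(1+B)(2+\log K+n\xi)/n$. The right side of \eqref{eq:convex} is at most $2\kappa$.
\end{proof}

\begin{lemma}\label{lem:path}
The normalizer (S) satisfies \eqref{eq:mgf} with $\xi=B/J$.
\end{lemma}

\begin{proof}
Condition on the seed, fix $(i,k)$, and put $a(h)=A(hF_k(u_{X_i}))$. This function is convex and $a(0)=0$. Its derivative is an average of the logits $\ip{F_k(u_{X_i})}{u_y}/\eta$, so it stays in an interval of length at most $B$. By independence, for every real $\lambda$,
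\[
\log\E e^{\lambda\hat A_{ik}}=\sum_{j=1}^J\Big\{a\Big(\frac{j+\lambda}J\Big)-a\Big(\frac jJ\Big)\Big\}.
\]
For $\lambda\in[0,1]$, convexity gives $a((j\pm\lambda)/J)-a(j/J)\le\lambda\{a((j\pm1)/J)-a(j/J)\}$. Both sums telescope:
\[
\log\E e^{\lambda\hat A_{ik}}\le\lambda\{a(1+1/J)-a(1/J)\}\le\lambda\{a(1)+B/J\},\qquad
\log\E e^{-\lambda\hat A_{ik}}\le-\lambda a(1).
\]
Thus $\E e^{\lambda e_{ik}}\le e^{B/J}$ and $\E e^{-\lambda e_{ik}}\le1$. The errors are conditionally independent across $(i,k)$, so multiplying these bounds proves \eqref{eq:mgf}.
\end{proof}

\begin{lemma}\label{lem:two}
For a fixed codebook, any two laws $P,P'$ of the form \eqref{eq:model}, and any generator,
\[
\E_P\KL(P\|Q_1)+\E_{P'}\KL(P'\|Q_1)\ge\frac{\TV^2(P,P')}2\sum\min(P^{\otimes n},P'^{\otimes n})\ge\frac{\TV^2(P,P')}4\rho(P,P')^{2n}.
\]
\end{lemma}

\begin{proof}
Select whichever of $P,P'$ is closer to $Q_1$ in total variation. This is a possibly randomized test based on the seed, so its two error probabilities sum to at least $\sum\min(P^{\otimes n},P'^{\otimes n})$. When it errs, $Q_1$ is at distance at least $\TV(P,P')/2$ from the truth. Pinsker's inequality then gives a loss of at least $\TV^2(P,P')/2$. The last step is Le Cam's inequality $\sum\min(p,q)\ge\rho(p,q)^2/2$ \citep[Lemma~2.3]{tsybakov}.
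\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Apply Proposition~\ref{prop:tf} and Lemma~\ref{lem:risk}. For (i), use (E), which has $e_{ik}=0$. For (ii), use (S) and Lemma~\ref{lem:path}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:net}}]
The hypothesis gives $|\log(P/P_{t,m})|\le4/n$. The logits of $Q$ are convex combinations of candidate logits, so $|\log(P_{t,m}/Q)|\le4B$. Hence
\[
\KL(P\|Q)\le\KL(P_{t,m}\|Q)+4/n+4B(e^{4/n}-1).
\]
Take expectations, use $P^{\otimes n}\le e^4P_{t,m}^{\otimes n}$, and apply \eqref{eq:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:bias}}]
The first claim holds on the event $Q=P$. For the second, Pinsker's inequality gives
\[
\sup_\theta\|\nabla^j\calB^{(g)}(\theta)\|^2\le2G^2\KL(P(\cdot\mid g)\|Q(\cdot\mid g)).
\]
By the chain rule, the average of these divergences with weights $P(g)$ is at most $\KL(P\|Q)$.
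\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Part (i).} Apply the first inequality of Lemma~\ref{lem:two} to a pair attaining $I$. The theorem of \citet{chernoff} states that $n^{-1}\log\sum\min(P^{\otimes n},P'^{\otimes n})\to-\mathrm{Ch}(P,P')$, which proves the claim.

\medskip
\emph{Part (ii).} Put $b=B/2\ge1$, $N_0=\lceil4ne^b\rceil$ and $\eta=1/(b\sqrt r)$. The codebook contains $N_0$ tokens with embedding $0$. For each $j\in[r]$, it also contains two tokens $(j,\pm1)$, whose embeddings are plus and minus the $j$th basis vector. The subjects are $\omega/\sqrt r$ for $\omega\in\{\pm1\}^r$. The only label function is $f\equiv0$, so labels carry no information. The logit range is $2b=B$.

Under $\omega$, the token $(j,\pm\omega_j)$ has probability $e^{\pm b}/Z$, where $Z=N_0+2r\cosh b\in[N_0,2N_0]$ does not depend on $\omega$. Draw $\omega$ uniformly, and let $p_v$ be the law from which $\tilde X_1$ is drawn. The two tokens with index $j$ have total probability at most $1/(2n)$. So, with probability at least $1/2$, neither occurs among $X_1,\dots,X_n$. On that event, $\omega_j$ is uniform given the seed and warm-up. Hence $\P(\omega_jv_j\le0)\ge1/4$.

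If $\omega_jv_j\le0$, the generator gives $(j,\omega_j)$ a probability $q\le1/N_0$. Its true probability is $p=e^b/Z\ge1/(10n)$, and $p/q\ge e^b/2$. Since $y\mapsto\log y-1+1/y$ increases on $[1,\infty)$,
\[
p\log(p/q)-p+q\ge p\,(b-\log2-1+2e^{-b})\ge pb/25.
\]
The last inequality holds at $b=1$ and follows for $b>1$ by differentiation. The divergence between the covariate laws is the sum over all tokens of the nonnegative terms $p\log(p/q)-p+q$. Therefore $\mE(U)\ge rb/(1000n)\ge cB(\log K)/n$.

\medskip
\emph{Part (iii).} Take $\eta=2/\log2$, subjects $\pm1$, constant label functions $\pm1$, $U=(1,-1,-1)$ and $U'=-U$. Under $p_v$, the odds that the embedding equals $1$ are $2^{v-1}$ for $U$ and $2^{v+1}$ for $U'$. Let the truth be $z=f=1$ for $U$ and $z=f=-1$ for $U'$. In both cases the $2n$ seed embeddings are independent uniform signs.

For any $v$, the probabilities of a given sign under the two codebooks differ by a factor of at most $4$. So for a codebook-free generator, the probabilities of any embedded seed and warm-up differ by a factor of at most $4^w$. After such a history, at least one of the two odds for $\tilde X_1$ lies outside $(1/2,2)$, while the true odds equal $1$. By data processing, the two losses sum to at least $\KL(\mathrm{Ber}(1/2)\|\mathrm{Ber}(1/3))=\frac12\log(9/8)>1/20$. Thus $\mE(U)+\mE(U')\ge4^{-w}/20$.
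\end{proof}

\section{Theory about Gaussian embeddings}
\label{app:gauss}

\subsection{Concentration of the normalizer}

\begin{lemma}\label{lem:good}
Let Assumption~\ref{asm:gauss} and \eqref{eq:gamma} hold, and let $d\ge d_0$. With probability at least $1-3d^2K^2e^{-\gamma}$, we have $\max_x\|u_x\|\le1+\sqrt{2\gamma/r}$ and
\[
|A(v)-\beta^2\|v\|^2/2|\le\varepsilon\qquad\text{for all }v=\tfrac12\{F_k(u_x)+F_{k'}(u_x)\},\quad x\in[d],\ k,k'\in[K].
\]
\end{lemma}

\begin{proof}
By Gaussian concentration, the norm bound fails with probability at most $de^{-\gamma}$. Condition \eqref{eq:gamma} gives
\begin{equation}\label{eq:beta}
\beta(\sqrt r+\sqrt{2\gamma})\le(\log d)/8,\qquad\beta^2\le(\log d)/128\le\gamma.
\end{equation}
Fix $x,k,k'$ and condition on a value of $u_x$ that obeys the norm bound. Then $v$ is fixed and $\|v\|\le1$. Put $b=\beta\|v\|$ and $\zeta_y=\exp(\ip{v}{u_y}/\eta-b^2/2)-1$, so that
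\[
e^{A(v)-b^2/2}-1=\frac1d\sum_y\zeta_y.
\]
For $y\ne x$, write $\ip{v}{u_y}/\eta=bG_y$ with independent standard normal $G_y$. Then $\E\zeta_y=0$ and $\E\zeta_y^2=e^{b^2}-1\le\nu^2$, where $\nu=\beta e^{\beta^2/2}$.

Let $\zeta_y'=\zeta_y\Id\{|G_y|\le\sqrt{2\gamma}\}$. With probability at least $1-2(d-1)e^{-\gamma}$, we have $\zeta_y'=\zeta_y$ for all $y\ne x$. From \eqref{eq:beta} and $|e^h-1|\le|h|e^{\max(h,0)}$,
\[
|\zeta_y'|\le2\beta\sqrt{2\gamma}\,d^{1/8},\qquad|\zeta_x|\le2\beta(\sqrt r+\sqrt{2\gamma})d^{1/8}.
\]
The Cauchy--Schwarz inequality gives $|\E\zeta_y'|\le\nu\sqrt{2e^{-\gamma}}\le\nu\sqrt{2/d}$. By Bernstein's inequality, with probability at least $1-2e^{-\gamma}$,
\[
\Big|\sum_{y\ne x}(\zeta_y'-\E\zeta_y')\Big|\le\nu\sqrt{2d\gamma}+C\beta\gamma^{3/2}d^{1/8}.
\]
Since $\gamma\le d^{1/3}$ and $r\le\sqrt d$, these bounds give $|d^{-1}\sum_y\zeta_y|\le C\nu\sqrt{\gamma/d}$ with probability at least $1-2de^{-\gamma}$. By \eqref{eq:beta}, the right side is at most $1/2$ for $d\ge d_0$. Taking logarithms therefore costs a factor of at most two. A union bound over the $dK^2$ triples finishes the proof.
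\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:gauss}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gauss}}]
Use Proposition~\ref{prop:tf} with (G), and append a layer that clips each output coordinate to $[-1,1]$. Work on the event of Lemma~\ref{lem:good}. There all embeddings have norm at most $R$, so the construction is exact and clipping has no effect. Taking $k=k'$ in the lemma gives $|e_{ik}|\le\varepsilon$. Lemma~\ref{lem:risk} then yields slack $2\varepsilon$, and \eqref{eq:gamma} gives $B\le(\log d)/4$.

For $v=F_k(u_x)$ and $v'=F_{k'}(u_x)$, we have $\log\rho(p_v,p_{v'})=A(\frac{v+v'}2)-\frac12A(v)-\frac12A(v')$. Hence
\begin{equation}\label{eq:affinity}
\big|\log\rho(p_v,p_{v'})+\beta^2\|v-v'\|^2/8\big|\le2\varepsilon.
\end{equation}
If $t\ne t'$, the affinity of $P_{t,m}$ and $P_{t',m'}$ is at most that of their covariate laws, and so at most $\exp(2\varepsilon-\beta^2\Delta^2/8)$.

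If $t=t'$ and $m\ne m'$, put $y_x=\beta^2\|f^{(m)}(u_x)-f^{(m')}(u_x)\|^2/8\le\beta^2/2$. Then $e^{-y_x}\le1/(1+y_x)\le1-y_x/(1+\beta^2/2)$, so
\[
\rho(P_{t,m},P_{t,m'})\le e^{2\varepsilon}\sum_xp_{z^{(t)}}(x)e^{-y_x}\le\exp\Big\{2\varepsilon-\frac{\beta^2\Delta^2}{8+4\beta^2}\Big\}.
\]
The bound on $I$ follows from $\mathrm{Ch}\ge-\log\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:avg}}]
Choose subjects $z,z'$ with $\ip z{z'}=1-\delta$, and pair both with the same label function. Write $p=p_z$ and $p'=p_{z'}$. The two joint laws have the same total variation distance and affinity as $p$ and $p'$. Averaging Lemma~\ref{lem:two} over $U$ gives
\begin{equation}\label{eq:avg}
\bar\mE\ge\tfrac18\,\E_U\big[\TV^2(p,p')\,\rho(p,p')^{2n}\big].
\end{equation}

\paragraph{Step 1: part (i).}
Write the two logits of token $x$ as $S_x+D_x$ and $S_x-D_x$. As $\|z\|=\|z'\|$, all the variables $S_x,D_x$ are independent centered normals. Their variances are $\beta^2(1-\delta/2)\in[\beta^2/2,1]$ and $\beta^2\delta/2$, respectively. Put $H=\log(50nd)$ and $h=\beta\sqrt\delta\le1$. Consider the event
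\begin{gather*}
H\le S_1\le H+1,\qquad|D_1|\le h,\qquad|S_2|\le1,\qquad2h\le D_2\le3h,\\
\sum_{x\ge3}(e^{S_x+D_x}+e^{S_x-D_x})\le8d.
\end{gather*}
The five conditions are independent. The first has probability at least $(2\pi)^{-1/2}e^{-(H+1)^2/\beta^2}$. The next three each have probability at least an absolute constant. The last has probability at least $1/2$ by Markov's inequality, because the sum has mean at most $2\sqrt e\,d$.

On this event, under either subject, token $1$ has unnormalized weight in $[e^{H-1},e^{H+2}]$ and token $2$ has weight in $[e^{-4},e^4]$. The tokens other than $1$ have total weight at most $8d+e^4\le9d$. So $p(1)$ and $p'(1)$ are at least $1-1/(2n)$, and $\rho(p,p')^{2n}\ge1/4$.

Also, $p(1),p(2),p'(1),p'(2)$ are all at least $p_0=e^{-H-6}/2$. Therefore
\[
2h\le2(D_2-D_1)=\log\frac{p(2)}{p'(2)}-\log\frac{p(1)}{p'(1)}\le\frac{2\TV(p,p')}{p_0},
\]
which gives $\TV(p,p')\ge ch/(nd)$. Substituting in \eqref{eq:avg} and using $H+1\le\log(140nd)$ proves (i).

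\paragraph{Step 2: the risk lower bound in part (ii).}
Set $R=(\eta\log d)/8$ and $\gamma=(\log^2d)/(512\beta^2)$. Then $\sqrt{2\gamma/r}=R/2\ge1$, and \eqref{eq:gamma} holds for large $d$. Moreover $\varepsilon\le C\log d/\sqrt d$ while $\beta^2\delta\ge d^{-3/8}$, so $\varepsilon=o(\beta^2\delta)$.

For $d\ge C_a$, the event of Lemma~\ref{lem:good} has probability at least $1/2$. On it, \eqref{eq:affinity} gives $e^{-\beta^2\delta/2}\le\rho(p,p')\le e^{-\beta^2\delta/8}$. Since $\TV\ge1-\rho$, it follows from \eqref{eq:avg} that
\[
\bar\mE\ge c\beta^4\delta^2e^{-n\beta^2\delta}\ge e^{-Cn\beta^2\delta}.
\]
Part (i) and $n\le d^a$ give $\bar\mE\ge\exp(-C_a\beta^{-2}\log^2d)$. Together these show that $\bar\mE\ge e^{-C_a\Gamma}$ for every generator.

\paragraph{Step 3: the risk upper bound in part (ii).}
Keep $R$ and $\gamma$ as in Step~2. For $t\in\mT$ and $m\ne m'$, let
\[
V_x=e^{\ip{z^{(t)}}{u_x}/\eta-\beta^2/2}\|f^{(m)}(u_x)-f^{(m')}(u_x)\|^2.
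\]
These variables are i.i.d.\ and nonnegative, with $\E V_x^2\le16e$. The exponential factor is the density of $N(z^{(t)}/(\eta r),I_r/r)$ with respect to $N(0,I_r/r)$, so $\E V_x\ge\delta$. Exponential Markov and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give, for large $d$,
\[
\P\Big(\frac1d\sum_xV_x<\frac\delta2\Big)\le e^{-d\delta^2/(128e)}\le e^{-\gamma}.
\]
On the event of Lemma~\ref{lem:good}, $|A(z^{(t)})-\beta^2/2|\le\varepsilon$. So outside an event of probability at most $4d^2K^3e^{-\gamma}$, the conclusions of Theorem~\ref{thm:gauss} hold and $\Delta^2\ge e^{-\varepsilon}\delta/2\ge\delta/3$. For such codebooks, $I-2\varepsilon\ge\beta^2\delta/36-4\varepsilon\ge\beta^2\delta/40$.

For the remaining codebooks, use $\KL(p_v\|p_{v'})\le2\|v-v'\|\max_x\|u_x\|/\eta$. Clipping keeps the output norm at most $\sqrt r$, so the loss for a pair is at most $8\sqrt r\max_x\|u_x\|/\eta$. Its second moment is at most $64rd/\eta^2\le d^2$ for large $d$. By \eqref{eq:main} and the Cauchy--Schwarz inequality,
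\[
\bar\mE\le2K(\log d)e^{-n\beta^2\delta/40}+2d^2K^{3/2}e^{-\gamma/2}.
\]
Since $K\le d^a$, $n\beta^2\delta\ge C_a\log d$ and $\gamma\ge(\log^2d)/512$, the right side is at most $e^{-c\Gamma}$ for $d\ge C_a$.
\end{proof}

\end{document}
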